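# An interior-point stochastic approximation method whose primal and dual iterates converge on degenerate, non-smooth convex programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Carbonetto, Schmidt and de Freitas proposed a primal-dual interior-point method driven by noisy gradients. They stated that it converges almost surely, assuming bounded iterates, Lipschitz gradients and strict complementarity. We give a modified method that needs none of these three assumptions. It still uses one observation and one Newton system per iteration, and every iterate is strictly feasible. The whole primal-dual sequence converges almost surely to a deterministic Karush-Kuhn-Tucker (KKT) pair, even if the objective is non-differentiable and neither the solution nor the multiplier is unique. Any known superlinear moment of the noise suffices, and we show that a first moment suffices for no method. With moments of order $p\in(1,2]$, the objective error of the unaveraged iterate is almost surely $O(k^{-(1-1/p)}\log^4k)$, and the exponent is optimal.

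## 1 Introduction

Stochastic approximation lets a learning algorithm improve its parameters one observation at a time. When the parameters are constrained, we would like every iterate to be feasible and the iterates to converge. We would also like the Lagrange multipliers to converge, because they tell us which constraints matter. Learning problems make this hard: losses have kinks, redundant features destroy uniqueness, and data have heavy tails.

Carbonetto, Schmidt and de Freitas [3] proposed interior-point methods for this task, and stated almost sure primal-dual convergence for smooth, regular convex problems. Curtis, Kungurtsev, Robinson and Wang [8] observed that this guarantee overlooks an issue with the step sizes. They proved subsequential stationarity for a primal method with bound constraints, and noted that their analysis does not readily cover a primal-dual one. Later work treats nonlinear constraints [6], conic constraints [14], growing samples [7] and heavy tails [11]. These papers allow non-convex objectives, but they require smoothness, and they control a stationarity measure rather than the iterates.

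More is known if strict feasibility is given up. Relaxed barriers [10] and Tikhonov regularization of variational inequalities [16] give convergent iterates. Sequential quadratic programming gives primal-dual limit theorems at regular solutions [12].

Our main contribution is a stochastic interior-point method whose primal and dual iterates converge on every solvable convex program with twice continuously differentiable constraints and a strictly feasible point (Sec. 4.1). We know of no earlier result of this kind, even for smooth objectives. We also show that the moment assumption and the exponent of the rate cannot be improved (Sec. 4.3). In particular, the proposition of [3] is false under its stated first-moment assumption.

For finite variance our exponent is $1/2$. This exponent is classical for averaged iterates [20], and it is known for the last iterate in expectation or under light tails [18]. Under finite variance alone, however, the best almost sure exponent for the last iterate of projected stochastic gradient descent with predictable step sizes is $1/4$ [21].

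## 2 Overview of algorithm

We consider the convex problem

$$
\text{minimize } f(x)\quad\text{subject to } c(x)\le 0, \tag{1}
$$

with $x\in\mathbb R^n$ and $m$ constraints. The constraints are known exactly. The objective is seen only through noisy subgradients $y_k$ taken at the iterates $x_k$. We write $s=-c$ for the slacks, $J$ for the Jacobian of $c$, and $\theta=(x,z)$ for a primal-dual pair. We also set

$$
\zeta_\mu(x)=\mu^2/s(x)^2\ \ \text{(component-wise)},\qquad \ell_k=\log(k+2).
$$

The method is shown in Fig. 1. It takes a strictly feasible point $x^\circ$, step sizes $a_k$ and barrier parameters $\mu_k$. To *start at $k$* means to discard all earlier observations and set $x_k=x^\circ$, $z_k=\zeta_{\mu_k}(x^\circ)$ and $u_k=x_k+J(x_k)^Tz_k$.

---

**procedure** Regularized interior-point stochastic subgradient

Set $\hat R=1$ and start at $1$. **For** $k=1,2,3,\dots$

- Observe $y_k$ at $x_k$, and form the filtered observation $d_k$.
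- Set $u_{k+1}=u_k-a_k\,(d_k+\mu_kx_k+J(x_k)^Tz_k)$.
- Solve (6) at $\theta_k$ with $u=u_{k+1}$ and $\mu=\mu_{k+1}$. Set $\theta_{k+1}=\theta_k+(\Delta x,\Delta z)$.
- If $(x_{k+1},z_{k+1},u_{k+1})\notin\mathcal N_{k+1}$ or $\|\theta_{k+1}\|>\hat R$, reject this trial point, double $\hat R$, and start at $k+1$.

Figure 1: The proposed algorithm.

---

The neighbourhood $\mathcal N_k$ consists of the triples $(x,z,u)$ such that, with $\eta_k=\mu_k/\ell_k^2$,

$$
c(x)<0,\qquad |z_i-\zeta_{\mu_k,i}(x)|\le\min\{\eta_k,\tfrac12\zeta_{\mu_k,i}(x)\}\ \text{ for all } i,\qquad \|x+J(x)^Tz-u\|\le\eta_k. \tag{2}
$$

The line search of [3] makes the step size depend on the current observation. We replace it by restarts with a growing radius, following Chen and Zhu [5], and prove that only finitely many occur.

The simplest filter $d_k$ is a clipped copy of $y_k$. For the optimal rate we instead deliver each observation $y$ in *instalments*, spread over about $\|y\|^p$ iterations. If $k_0$ is the latest start, this filter is

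$$
d_k=\sum_{l=k_0}^k\big[T_{k-l+1}(y_l)-T_{k-l}(y_l)\big],\qquad T_i(y)=y\min\{1,\,i/\|y\|^p\},\quad T_i(0)=0. \tag{3}
$$

Each observation changes the running sum at most three times, so the amortized arithmetic cost is $O(n)$. Postponing part of an update is familiar from error feedback [15]. The schedule (3) is designed to keep the accumulated error small over intervals of every length.

## 3 Background on interior-point methods

The central path of the logarithmic barrier can fail to converge on smooth convex problems [13]. We therefore use Carroll's inverse barrier [4], together with a Tikhonov term:

$$
f_\mu(x)=f(x)+\frac\mu2\|x\|^2+\phi_\mu(x),\qquad \phi_\mu(x)=\mu^2\sum_{i=1}^m\frac1{s_i(x)}. \tag{4}
$$

We put $\phi_\mu=+\infty$ unless $c(x)<0$, so that $\phi_\mu$ is closed and convex. With $\omega(z)=\sum_i\sqrt{z_i}$, we have

$$
\nabla\phi_\mu=J^T\zeta_\mu,\qquad \phi_\mu=\zeta_\mu^Ts=\mu\,\omega(\zeta_\mu).
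$$

Thus both added terms in (4) are of order $\mu$. One will select a minimizer and the other a multiplier.

The stochastic step is taken in an auxiliary variable $u$, as in normal-map methods [22]. The pair $(x,z)$ is tied to $u$ by the equations

$$
x+J(x)^Tz=u,\qquad z_is_i(x)^2=\mu^2. \tag{5}
$$

Let $Z$ and $S$ be the diagonal matrices formed from $z$ and $s(x)$, and let $W=I+\sum_iz_i\nabla^2c_i(x)$. The Newton step for (5) solves

$$
\begin{bmatrix}W&J^T\\2ZJ&-S\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta z\end{bmatrix}=\begin{bmatrix}u-x-J^Tz\\ S(z-\zeta_\mu(x))\end{bmatrix}. \tag{6}
$$

Apart from the factor 2, this is the matrix of [3] with the identity as Hessian approximation. Eliminating $\Delta z$ gives

$$
(W+2J^TZS^{-1}J)\Delta x=u-x-J^T\zeta_\mu(x),\qquad z+\Delta z=\zeta_\mu(x)+2ZS^{-1}J\Delta x. \tag{7}
$$

The matrix in (7) is at least $I$, so the step always exists.

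## 4 Analysis of convergence

We first state the convergence result. We then identify the limit of the central path, and finally show what no method can achieve.

### 4.1 Asymptotic convergence

Let $\mathcal F_k$ be the history before $y_k$ is observed.

**Assumptions:**

1. **Unbiased observations:** $g_k=E(y_k\mid\mathcal F_k)$ belongs to $\partial f(x_k)$.
2. **A superlinear moment:** $E(\Phi(\|y_k\|)\mid\mathcal F_k)\le\rho(\|x_k\|)$. Here $\Phi(0)=0$, the ratio $\Phi(r)/r$ is positive, nondecreasing and unbounded, and $\rho$ is finite and nondecreasing. The method knows $\Phi$ but not $\rho$.
3. **Convexity:** $f$ and the $c_i$ are finite and convex on $\mathbb R^n$, and the $c_i$ are twice continuously differentiable.
4. **Strict feasibility:** $c(x^\circ)<0$.
5. **Solvability:** Problem (1) has a minimizer.

**Tunings:** We use one of two parameter choices.

- **(A)** For any $\Phi$, let $\tau_k=k^{1/8}$ and
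$$d_k=y_k\min\{1,\tau_k/\|y_k\|\},\qquad a_k=k^{-1/2},\qquad \mu_k=\max_{j\le k}\,(j/k)^{1/8}\sqrt{\tau_j/\Phi(\tau_j)}.$$
- **(B)** For $\Phi(r)=r^p$ with $1<p\le2$, use the filter (3) and
$$a_k=k^{-1/p}\ell_k^{-5/2},\qquad \mu_k=k^{-(1-1/p)}\ell_k^4.$$

In both cases $\mu_k\to0$. Tuning (A) with $\Phi(r)=r\log(e+r)$ covers every $p>1$ at once.

We use the following standard facts [23, §§28–29]. Under Assumptions 3–5, the KKT pairs form a product $X^\star\times Z^\star$, where $X^\star$ is the solution set and $Z^\star$ is nonempty, compact and convex. They are the saddle points of $\mathcal L(x,z)=f(x)+z^Tc(x)$ over $x\in\mathbb R^n$ and $z\ge0$, and the saddle value is the optimal value $f^\star$. Since $\omega$ is strictly concave, we may define

$$
x^\star=\arg\min_{x\in X^\star}\|x\|,\qquad z^\star=\arg\max_{z\in Z^\star}\omega(z). \tag{8}
$$

**Proposition 1:** *Let Assumptions 1–5 hold, and run the method of Fig. 1 with tuning (A) or (B). Then $c(x_k)<0$ and $z_k>0$ for every $k$, and with probability 1:*

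1. *there are only finitely many restarts;*
2. *$(x_k,z_k)\to(x^\star,z^\star)$;*
3. *both $(f(x_k)-f^\star)/\mu_k$ and $z_k^Ts(x_k)/\mu_k$ converge to $\omega(z^\star)$.*

*In particular, tuning (B) gives $f(x_k)-f^\star=O(k^{-(1-1/p)}\log^4k)$ almost surely.*

**Proof:** See Appendix A.

By the third statement, the computable quantity $z_k^Ts(x_k)$ equals the true objective error up to $o(\mu_k)$. Also, the square root has infinite slope at zero, so $z_i^\star>0$ whenever some multiplier has a positive $i$th entry.

### 4.2 Considerations regarding the central path

Let $x_\mu$ be the minimizer of $f_\mu$, and let $z_\mu=\zeta_\mu(x_\mu)$. The next lemma reduces primal-dual convergence to an estimate on function values. Its proof is a selection argument of the kind developed in [1, 2]. For primal Tikhonov selection under noise, see [16, 19].

**Lemma 1:** *As $\mu\to0$, we have $(x_\mu,z_\mu)\to(x^\star,z^\star)$. If points $v_\mu$ satisfy $f_\mu(v_\mu)-f_\mu(x_\mu)=o(\mu)$ along a sequence $\mu\to0$, then along that sequence*

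$$
v_\mu\to x^\star,\qquad \zeta_\mu(v_\mu)\to z^\star,\qquad f(v_\mu)=f^\star+\mu\,\omega(z^\star)+o(\mu).
$$

**Proof:** For $\mu\le1$, the point $(1-\mu)x^\star+\mu x^\circ$ has slacks at least $\mu s(x^\circ)$. Comparing with this point gives

$$
f(x_\mu)+\mu\big(\tfrac12\|x_\mu\|^2+\omega(z_\mu)\big)\le f^\star+O(\mu).
$$

Hence $(x_\mu,z_\mu)$ is bounded. Optimality gives $-\mu x_\mu\in\partial_x\mathcal L(x_\mu,z_\mu)$, and $z_\mu^Ts(x_\mu)=\mu\,\omega(z_\mu)\to0$. So every cluster point $(\bar x,\bar z)$ is a KKT pair.

The subgradient and saddle inequalities give

$$
-\mu\langle x_\mu,x_\mu-x^\star\rangle\ \ge\ \mathcal L(x_\mu,z_\mu)-f^\star\ \ge\ (z^\star-z_\mu)^Ts(x_\mu)\ \ge\ 2\mu\big(\omega(z^\star)-\omega(z_\mu)\big). \tag{9}
$$

The last step uses $s(x_\mu)=2\mu\nabla\omega(z_\mu)$ and concavity. Divide by $\mu$, pass to the limit, and use $\langle x^\star,\bar x-x^\star\rangle\ge0$. This yields

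$$
\|\bar x-x^\star\|^2+2\big(\omega(z^\star)-\omega(\bar z)\big)\le0.
$$

By (8), $(\bar x,\bar z)=(x^\star,z^\star)$. Both ends of (9) are therefore $o(\mu)$, so $f(x_\mu)=f^\star+\mu\,\omega(z^\star)+o(\mu)$.

Next, $x_\mu$ minimizes the $\mu$-strongly convex function $\mathcal L(\cdot,z_\mu)+\frac\mu2\|\cdot\|^2$. With $\alpha_i=\mu/s_i(v_\mu)$ and $\beta_i=\mu/s_i(x_\mu)$, this implies

$$
f_\mu(v_\mu)-f_\mu(x_\mu)\ \ge\ \frac\mu2\|v_\mu-x_\mu\|^2+\mu\sum_i\frac{(\alpha_i-\beta_i)^2}{\alpha_i}.
$$

Each summand tends to zero and is at least $\alpha_i-2\beta_i$. So $\alpha_i$ is bounded and $\alpha_i-\beta_i\to0$. This proves the two limits. The terms added to $f$ in (4) then differ by $o(\mu)$ between $v_\mu$ and $x_\mu$, so $f(v_\mu)-f(x_\mu)=o(\mu)$. ∎

### 4.3 Considerations regarding the noise

Here a *method* is any measurable, possibly randomized rule that produces feasible iterates from past observations.

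**Proposition 2:** *Fix any method.*

1. *Let $1<p\le2$ and $0<r_k=o(k^{-(1-1/p)})$. There is a problem with feasible set $[0,1]$, satisfying Assumptions 1–5 with $\Phi(r)=r^p$, on which $\limsup_k(f(x_k)-f^\star)/r_k=\infty$ almost surely.*
2. *There is an integrable law on $\mathbb R$, with mean $b$, such that the following holds. If the method minimizes $bx$ on $[-1,1]$ from independent observations with this law, its iterates do not converge almost surely to a minimizer.*

**Proof:** See Appendix B.

The problem in the second statement meets every condition that [3] places on the problem, the noise and the iterates. Some strengthening of the first-moment condition, such as Assumption 2, is therefore unavoidable.

## 5 On-line L1 regularization

Consider minimizing $F(\beta)+\lambda\|\beta\|_1$, where $\lambda>0$ and $F$ is a finite expectation of a nonnegative convex loss. As in [3], write $\beta=\beta_{\rm pos}-\beta_{\rm neg}$ with $x=(\beta_{\rm pos},\beta_{\rm neg})\ge0$. Then $u_k=x_k-z_k$ at every iteration, and (7) becomes the component-wise rule

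$$
\Delta x=\frac{\mu_{k+1}^2/x^2-z-a_k(d_k+\mu_kx-z)}{1+2z/x},\qquad z^{\rm(new)}=\frac{\mu_{k+1}^2}{x^2}-\frac{2z\,\Delta x}{x}. \tag{10}
$$

Suppose the examples are independent and identically distributed. For the squared loss, Proposition 1 applies if the data have moments of order $2p$, even when the features are collinear. For the hinge and absolute losses, moments of order $p$ suffice.

At a solution, $\beta_{\rm pos}$ and $\beta_{\rm neg}$ have disjoint supports, so $\|x\|=\|\beta\|$. Hence $\beta_k$ converges almost surely to the minimizer $\beta^\star$ of least Euclidean norm. Moreover, $x_{k,i}=O(\mu_k)$ whenever $z_i^\star>0$. Thresholding $\beta_k$ at $\sqrt{\mu_k}$ therefore eventually keeps the whole support of $\beta^\star$. It also eventually removes every feature for which some multiplier is positive on both bounds.

## 6 Conclusions

A stochastic interior-point method can converge in both the primal and the dual variables without a smooth objective, strict complementarity, uniqueness or an assumed bound on the iterates. It can do so at the optimal rate for the objective, up to logarithms.

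The result concerns the modified method of Fig. 1, and it is asymptotic. We have not optimized the power of the logarithm or tested the method numerically. The method does not speed up on regular problems, since its objective error is of exact order $\mu_k$ whenever $z^\star\ne0$.

## References

[1] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optimization, 6 (1996).

[2] A. Auslender, R. Cominetti, and M. Haddou, *Asymptotic analysis for penalty and barrier methods in convex and linear programming*, Mathematics of Operations Research, 22 (1997).

[3] P. Carbonetto, M. Schmidt, and N. de Freitas, *An interior-point stochastic approximation method and an L1-regularized delta rule*, NIPS, 2008.

[4] C. W. Carroll, *The created response surface technique for optimizing nonlinear, restrained systems*, Operations Research, 9 (1961).

[5] H.-F. Chen and Y.-M. Zhu, *Stochastic approximation procedures with randomly varying truncations*, Scientia Sinica A, 29 (1986).

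[6] F. E. Curtis, X. Jiang, and Q. Wang, *Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization*, arXiv:2408.16186.

[7] F. E. Curtis, Z. Khatti, and D. P. Robinson, *A retrospective-approximation interior-point method*, arXiv:2610.38857.

[8] F. E. Curtis, V. Kungurtsev, D. P. Robinson, and Q. Wang, *A stochastic-gradient-based interior-point algorithm for solving smooth bound-constrained optimization problems*, arXiv:2304.14907.

[9] A. Dembo and Y. Peres, *A topological criterion for hypothesis testing*, Annals of Statistics, 22 (1994).

[10] N. Dimitrieski, J. Cao, and C. Ebenbauer, *Stochastic gradient descent for constrained optimization based on adaptive relaxed barrier functions*, arXiv:2503.10384.

[11] Y. Fang, S. Na, J. Demmel, and J. Lavaei, *Trust-region interior-point stochastic sequential quadratic programming for expectation constrained optimization with heavy-tailed noise*, arXiv:2612.29905.

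[12] Y. Gao, M. K. Ng, M. W. Mahoney, and S. Na, *Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming*, arXiv:2512.08948.

[13] J. C. Gilbert, C. C. Gonzaga, and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Mathematical Programming, 103 (2005).

[14] C. He and Z. Deng, *Stochastic interior-point methods for smooth conic optimization with applications*, arXiv:2412.12987.

[15] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, *Error feedback fixes SignSGD and other gradient compression schemes*, ICML, 2019.

[16] J. Koshal, A. Nedić, and U. V. Shanbhag, *Regularized iterative stochastic approximation methods for stochastic variational inequality problems*, IEEE Trans. Automatic Control, 58 (2013).

[17] H. J. Kushner and D. S. Clark, *Stochastic approximation methods for constrained and unconstrained systems*, Springer, 1978.

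[18] Z. Liu and Z. Zhou, *Revisiting the last-iterate convergence of stochastic gradient methods*, ICLR, 2024.

[19] R. Maulen-Soto, J. Fadili, and H. Attouch, *Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces*, arXiv:2403.06708.

[20] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[21] W. Ou, A. Paudice, and X. Wang, *Nearly tight almost sure convergence rates for the last iterate of SGD*, arXiv:2611.24151.

[22] J. Qiu, L. Jiang, and A. Milzarek, *A normal map-based proximal stochastic gradient method: convergence and identification properties*, arXiv:2305.05828.

[23] R. T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.

[24] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.

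[25] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Mathematica, 67 (1936).

## Appendix A: Proof of Proposition 1

Every iterate lies in $\mathcal N_k$, so $c(x_k)<0$ and $z_k>0$. As in the pathwise approach of [17], probability enters only through a bound on partial sums of the noise.

Set $B_k=k^{1/8}\ell_k$ for tuning (A), and $B_k=k^{1/p-1/2}\ell_k$ for tuning (B). For large $k$, the sequences $a_k$ and $\mu_k$ are nonincreasing, while $ka_k$ and $k\mu_k$ are nondecreasing. Moreover,

$$
\ell_k=o(ka_k\mu_k),\qquad a_kB_k^2\ell_k^4=o(\mu_k). \tag{11}
$$

For (B), this follows by substitution. For (A), use that $k^{1/8}\mu_k$ is nondecreasing and that $\tau_k/\Phi(\tau_k)$ decreases to zero. In particular, $1/k$ and $a_kB_k$ are both $o(\eta_k)$.

An *$R$-stretch* is an interval of indices that begins at a start, contains no other start, and satisfies $\|\theta_j\|\le R$ throughout.

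### A.1 The noise

**Lemma 2:** *Almost surely, for every $R$ there is a finite $C$ such that, for all $r\le t$ in a common $R$-stretch,*

$$
\Big\|\sum_{j=r}^t(d_j-g_j)\Big\|\le C\Big(B_t\sqrt{t-r+1}+\sum_{j=r}^t\mu_j^2\Big). \tag{12}
$$

**Proof:** It suffices to treat integers $R$. Multiply $y_j$ and $g_j$ by the $\mathcal F_j$-measurable indicator of $\|x_j\|\le R$. This changes nothing on an $R$-stretch, and it bounds all the conditional moments by $\rho=\rho(R)$. Fix $r\le t$ and let $h=t-r+1$.

*Tuning (A).* The conditional bias of $d_j$ has norm at most $\rho\tau_j/\Phi(\tau_j)\le\rho\mu_j^2$. The centred terms are bounded by $2t^{1/8}$. By the Azuma–Hoeffding inequality, a given coordinate of their sum exceeds $B_t\sqrt h$ in absolute value with probability at most $2e^{-\ell_t^2/8}$.

*Tuning (B).* Let $\gamma=1-1/p$. For $i\ge1$, the definition of $T_i$ gives

$$
\|T_i(y)\|\le\min\{\|y\|,i^{1/p}\},\qquad \|y-T_i(y)\|\le\|y\|^pi^{-\gamma}.
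$$

The quantity $D_i(y)=\|T_{i+h}(y)-T_i(y)\|$ is at most $\|T_h(y)\|$, and it vanishes unless $\|y\|^p>i$. Hence

$$
D_i(y)\le h^{1/p},\qquad D_i(y)\le\|y\|^p\,i^{-\gamma}\min\{1,h/i\}.
$$

Wherever the stretch begins, telescoping (3) bounds the left side of (12) by

$$
\Big\|\sum_{l=r}^t\big(T_{t-l+1}(y_l)-g_l\big)\Big\|+\sum_{l=1}^{r-1}D_{r-l}(y_l).
$$

In each of these two sums, the norms of the conditional means add up to at most

$$
\rho\sum_{i\ge1}i^{-\gamma}\min\{1,h/i\}\le C'h^{1/p},
$$

where $C'\ge\rho$ depends only on $p$ and $\rho$. The centred terms are bounded by $2h^{1/p}$. Their conditional variances add up to at most $C'h^{2/p}$. For the first sum this follows from $\|T_i(y)\|^2\le\|y\|^ph^{2/p-1}$ for $i\le h$, and for the second from $D_i^2\le h^{1/p}D_i$.

Let $X$ be a coordinate of either centred sum, divided by $2h^{1/p}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $Ee^{\pm X}\le e^{C'}$. Hence $P(|X|>4\ell_t)\le2e^{C'}t^{-4}$. Finally, $h^{1/p}\ell_t\le B_t\sqrt h$.

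For both tunings, the exceptional probabilities are summable over all pairs $r\le t$. By the Borel–Cantelli lemma, only finitely many pairs are exceptional, and we absorb them into $C$. ∎

From now on, fix a sample path on which Lemma 2 holds. Constants $C$ and $O(\cdot)$ may depend on the problem, the path and $R$. All estimates are uniform over $R$-stretches.

### A.2 One Newton step

**Lemma 3:** *If $k$ is large and lies in an $R$-stretch, then the trial point of iteration $k$ lies in $\mathcal N_{k+1}$, and $(\Delta x,\Delta z)=o(1)$.*

**Proof:** Drop the index $k$, mark trial values with $+$, and put $\zeta=\zeta_{\mu_{k+1}}(x)$. From (2) and $\mu_{k+1}/\mu_k=1-O(1/k)$, we get

$$
s_i\ge\mu/C,\qquad \tfrac12\le z_i/\zeta_i\le2,\qquad z-\zeta=O(\eta).
$$

Taking $r=t$ in (12) gives $u^+-u=O(aB)=o(\eta)$. So the right side of the first equation in (7) is $O(\eta)$. Let $q_i=\nabla c_i^T\Delta x/s_i$. Taking the inner product of that equation with $\Delta x$ gives

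$$
\|\Delta x\|^2+2\sum_iz_is_iq_i^2=O(\eta^2).
$$

Hence $q_i=O(\eta/\mu)=o(1)$ and $z_iq_i^2=O(\eta^2/\mu)=o(\eta)$. Since $z_i^+=\zeta_i+2z_iq_i$, we also have $\Delta z=o(1)$.

Taylor's theorem gives $s_i(x^+)/s_i=1-q_i+O(\eta^2/\mu)$. So $x^+$ is strictly feasible, $\zeta_{\mu_{k+1},i}(x^+)=\zeta_i(1+o(1))$, and

$$
z_i^+-\zeta_{\mu_{k+1},i}(x^+)=2(z_i-\zeta_i)q_i+O\big(\zeta_i(q_i^2+\eta^2/\mu)\big).
$$

This difference is both $o(\eta)$ and $o(\zeta_i)$. The first row of (6) gives

$$
x^++J(x^+)^Tz^+-u^+=\sum_i\Big[z_i^+\big(\nabla c_i(x^+)-\nabla c_i(x)\big)-z_i\nabla^2c_i(x)\Delta x\Big].
$$

This is $o(\eta)$, because $\Delta z=o(1)$ and the Hessians are uniformly continuous on bounded sets. Since $\eta_{k+1}/\eta_k\to1$, all the conditions in (2) hold. ∎

### A.3 Progress over a window

Let $\Omega_j=\frac12\|\cdot\|^2+\phi_{\mu_j}$. This function is 1-strongly convex, so its conjugate $\Omega_j^*$ has a 1-Lipschitz gradient. Define $\bar x_j=\nabla\Omega_j^*(u_j)$. By (2), $u_j=\nabla\Omega_j(x_j)+O(\eta_j)$, so $\bar x_j=x_j+O(\eta_j)$.

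As in the analysis of mirror descent [20], we use the Bregman distance

$$
V_j(v)=\Omega_j(v)+\Omega_j^*(u_j)-\langle u_j,v\rangle\ \ge\ \tfrac12\|v-\bar x_j\|^2,\qquad V_j(\bar x_j)=0.
$$

We also put $G_j=g_j+\mu_jx_j+J(x_j)^Tz_j$.

A *$K$-window* is a set of $N$ consecutive indices in an $R$-stretch, together with a reference index $k$ among them, such that $Na_k\mu_k\le K$. Write $a,\mu,\ell$ for the values at $k$. Renumber the indices of the window as $1,\dots,N$, keeping $k$ for the original reference index. Below, $o(\cdot)$ refers to $k\to\infty$ with $R$ and $K$ fixed. Constants $C$ do not depend on $K$.

By (11), $N=o(k/\ell)$. Hence $a_j/a$ and $\mu_j/\mu$ equal $1+o(1/\ell)$ on the window. For a suitable $R'$, independent of $K$, and all large $k$, the convex set

$$
Y=\{v:\ \|v\|\le R',\ s_i(v)\ge\mu/R'\text{ for all }i\}
$$

contains $x^\circ$, $x_\mu$, and every $x_j$ and $\bar x_j$ of the window. On $Y$, the functions $f_{\mu_j}$ are $C$-Lipschitz and differ from $f_\mu$ by $o(\mu/\ell)$, and $V_j\le C$.

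**Lemma 4:** *There is a constant $C_R$, independent of $K$, such that the following hold on every $K$-window with $k$ sufficiently large.*

*(a) $f_\mu(\bar x_j)-f_\mu(x_\mu)\le C_R/(aj)$ for $1\le j<N$.*

*(b) Uniformly over $v\in Y$ and $1\le r\le t\le N$,*

$$
V_t(v)+a\sum_{j=r}^{t-1}\langle G_j,\bar x_j-v\rangle\le V_r(v)+o(1).
$$

**Proof:** *Step 1: basic inequalities.* Smoothness of $\Omega_j^*$ and the update of $u$ give

$$
V_{j+1}(v)\le V_j(v)-a_j\langle G_j+d_j-g_j,\ \bar x_j-v\rangle+O(a^2B_j^2+\mu/k).
$$

To account for the change of barrier parameter, we used $\Omega_{j+1}\le\Omega_j$ and

$$
\Omega_{j+1}^*(u_{j+1})-\Omega_j^*(u_{j+1})\le(\Omega_j-\Omega_{j+1})(\bar x_{j+1})=O(\mu/k).
$$

Put $U_j=(a/a_j)V_j$ and $w_j=a(d_j-g_j)$. On $Y$ we have $U_{j+1}=(a/a_j)V_{j+1}+O(1/k)$. By (11), $a^2B_j^2+1/k=o(a\mu/\ell)$, and $a\mu\le K/N$.

Consequently, there is $\varepsilon=o(1)$ such that the following hold for $v\in Y$, $r<t$ and $h=t-r$:

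$$
U_t(v)+a\sum_{j=r}^{t-1}\langle G_j,\bar x_j-v\rangle\le U_r(v)-\sum_{j=r}^{t-1}\langle w_j,\bar x_j-v\rangle+\frac{\varepsilon h}{N\ell}, \tag{13}
$$

$$
a\langle G_j,\bar x_j-v\rangle\ge a\big(f_\mu(\bar x_j)-f_\mu(v)\big)-\frac{\varepsilon}{N\ell}, \tag{14}
$$

$$
\Big\|\sum_{j=r}^{t-1}w_j\Big\|\le\varepsilon\Big(\frac1{\ell^2}\sqrt{\frac hN}+\frac hN\Big). \tag{15}
$$

Inequality (13) is the sum of the one-step bounds. For (14), note that $G_j$ is bounded and lies within $O(\eta_j)$ of $\partial f_{\mu_j}(x_j)$, and that $\bar x_j-x_j=O(\eta_j)=o(\mu/\ell)$. Inequality (15) follows from (11) and (12).

Take $k$ large enough that $\varepsilon\le1$. We may assume $N\ge2$. Define

$$
\Gamma_j=a\big(f_\mu(\bar x_j)-f_\mu(x_\mu)\big)\ge0,\qquad Q=\max_{j<N}j\,\Gamma_j,\qquad M=\max_{r<t}\|\bar x_t-\bar x_r\|\sqrt{\frac r{t-r}}.
$$

We will bound each of $M$ and $Q$ in terms of the other.

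*Step 2: the noise term.* We use a bisection estimate from the theory of Young integration [25]. Let

$$
A(r,t)=\sum_{j=r}^{t-1}\langle w_j,\bar x_j-\bar x_r\rangle.
$$

Then $A(r,r+1)=0$, and for $r<q<t$,

$$
A(r,t)=A(r,q)+A(q,t)+\Big\langle\sum_{j=q}^{t-1}w_j,\ \bar x_q-\bar x_r\Big\rangle.
$$

Bisect repeatedly. There are $O(\ell)$ levels. At level $i$, at most $2^i$ intervals are split, each of length at most $h_i=2^{1-i}h$. By (15), each split contributes at most

$$
\varepsilon\big(\ell^{-2}\sqrt{h_i/N}+h_i/N\big)\,M\sqrt{h_i/r}.
$$

Summing over the levels and using $r\le N$, we obtain

$$
|A(r,t)|\le C\varepsilon M\sqrt{\frac rN}\ \frac hr\Big(\frac1\ell+\sqrt{\frac hr}\Big). \tag{16}
$$

*Step 3: a bound on $M$.* Take $v=\bar x_r$ in (13) and (14). For $r<t\le2r$, inequality (16) gives

$$
\tfrac14\|\bar x_t-\bar x_r\|^2+\sum_{j=r}^{t-1}(\Gamma_j-\Gamma_r)\le C(1+M)\frac hr\Big(\frac1\ell+\sqrt{\frac hr}\Big). \tag{17}
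$$

Since $\Gamma_j\ge0$ and $\Gamma_r\le Q/r$, it follows that $\|\bar x_t-\bar x_r\|^2\,r/h\le C(1+M+Q)$. For $t>2r$, the same bound holds because $r/h<1$ and $Y$ is bounded. Thus

$$
M^2\le C(1+M+Q). \tag{18}
$$

*Step 4: a bound on $Q$.* We compare suffix averages, following Shamir and Zhang [24]. Fix $2\le t\le N$, and let $\bar\Gamma_r$ be the mean of $\Gamma_r,\dots,\Gamma_{t-1}$.

Take $v=x_\mu$ and $r=\lceil t/2\rceil$ in (13) and (14). The noise term equals $A(r,t)+\langle\sum_jw_j,\bar x_r-x_\mu\rangle$. So (15) and (16) give

$$
\bar\Gamma_{\lceil t/2\rceil}\le C(1+M)/t.
$$

For $\lceil t/2\rceil\le r\le t-2$, inequality (17) gives

$$
\bar\Gamma_{r+1}-\bar\Gamma_r=\frac{\bar\Gamma_r-\Gamma_r}{h-1}\le\frac{C(1+M)}{t\,(h-1)}\Big(\frac1\ell+\sqrt{\frac ht}\Big).
$$

Since $\log t\le\ell$, these increments add up to at most $C(1+M)/t$. Hence $\Gamma_{t-1}=\bar\Gamma_{t-1}\le C(1+M)/t$, and so $Q\le C(1+M)$. Together with (18), this gives $M\le C$ and $Q\le C$, which proves (a).

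*Step 5: proof of (b).* Cut $[r,t]$ at the points $r_0=r$ and $r_{i+1}=\min\{2r_i,t\}$. By (15), (16) and $M\le C$, the $i$th piece contributes at most $C\varepsilon\sqrt{r_i/N}$ to the noise term in (13). These bounds form a geometric series with sum $O(\varepsilon)$. Since $U_j=V_j+o(1)$ on $Y$, (b) follows. ∎

We record one consequence, in the original numbering. Fix $K>0$, and suppose an $R$-stretch contains the indices from $k+1-\lceil K/(a_k\mu_k)\rceil$ to $k+1$. For large $k$ these form a $(K+1)$-window, so

$$
f_{\mu_k}(\bar x_k)-f_{\mu_k}(x_{\mu_k})\le C_R\,\mu_k/K. \tag{19}
$$

### A.4 Stability

**Lemma 5:** *There is $R_0$, depending only on the problem and $x^\circ$, with the following property. For every $R$, each $R$-stretch that begins late enough satisfies $\|\theta_k\|\le R_0$ throughout.*

**Proof:** *The primal variables.* Let the stretch begin at $k_0$, let $k$ lie in it, and take $K=2C_R$.

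Suppose first that $k-k_0<\lceil K/(a_k\mu_k)\rceil$. Then $[k_0,k]$ is a $(K+1)$-window with reference index $k$. Apply Lemma 4(b) and (14) with $v=x_{\mu_k}$. Since $\bar x_{k_0}=x^\circ$,

$$
\tfrac12\|\bar x_k-x_{\mu_k}\|^2\le V_{k_0}(x_{\mu_k})+o(1)=\tfrac12\|x^\circ-x^\star\|^2+o(1).
$$

For any other $k$, except possibly the last index of the stretch, (19) and strong convexity give $\|\bar x_k-x_{\mu_k}\|\le1$. The last iterate is within $o(1)$ of its predecessor, by Lemma 3. Hence

$$
\|x_k-x^\star\|\le\|x^\circ-x^\star\|+2
$$

throughout the stretch.

*The dual variables.* Write $V_j=V_j(x^\circ)$. We have $\nabla\phi_{\mu_j}(\bar x_j)=u_j-\bar x_j=J(x_j)^Tz_j+o(1)$, and the barrier values at $\bar x_j$ and $x^\circ$ are $o(1)$. Therefore

$$
V_j=\tfrac12\|x_j-x^\circ\|^2+\langle J(x_j)^Tz_j,\ x_j-x^\circ\rangle+o(1). \tag{20}
$$

Also $\langle g_j,x_j-x^\circ\rangle\ge f^\star-f(x^\circ)$. With the primal bound, this gives

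$$
\langle G_j,\bar x_j-x^\circ\rangle\ge V_j-C_1,
$$

where $C_1>0$ depends only on the problem and $x^\circ$.

Suppose that $V_t>C_1+2$ for some $t$ in the stretch. Since $V_{k_0}=0$, there is a last index $r<t$ with $V_r\le C_1+1$. Let $r'=\max\{r,\ t-\lfloor1/(a_t\mu_t)\rfloor\}$. Lemma 4(b), on the 2-window $[r',t]$ with reference index $t$, gives

$$
V_t\le V_{r'}-a_t(t-r'-1)+o(1).
$$

If $r'=r$, the right side is at most $C_1+1+o(1)$. Otherwise it is at most $C-1/\mu_t+o(1)$. Both cases are impossible for large $k_0$.

So $V_j\le C_1+2$ throughout. Convexity of the constraints and (20) now give

$$
z_j^Ts(x^\circ)\le z_j^Ts(x_j)+\langle J(x_j)^Tz_j,\ x_j-x^\circ\rangle\le C_1+3,
$$

because $z_j^Ts(x_j)=O(\mu_j)$. Since $z_j>0$ and $s(x^\circ)>0$, this bounds $z_j$ independently of $R$. ∎

### A.5 Completion of the proof

We may assume $R_0\ge\|x^\circ\|$. Put $R=R_0+1$, and suppose there are infinitely many restarts. At a sufficiently late start $k_0$, we have $\hat R>R$ and $\|\theta_{k_0}\|\le R$.

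If $[k_0,k]$ is an $R$-stretch, Lemma 5 gives $\|\theta_k\|\le R_0$. By Lemma 3, the next trial point has norm at most $R$ and is accepted. So $[k_0,k+1]$ is an $R$-stretch too. By induction no further restart occurs, which is a contradiction. This proves the first statement.

The indices from the last start onward therefore form an $R$-stretch, for some finite $R$. For every $K$, inequality (19) holds for all large $k$, and $C_R$ does not depend on $K$. Since $f_{\mu_k}(x_k)=f_{\mu_k}(\bar x_k)+O(\eta_k)$, we obtain

$$
f_{\mu_k}(x_k)-f_{\mu_k}(x_{\mu_k})=o(\mu_k).
$$

Lemma 1 thus applies to $x_k$. By (2), $z_k=\zeta_{\mu_k}(x_k)+o(\mu_k)$, and so $z_k^Ts(x_k)=\mu_k\,\omega(\zeta_{\mu_k}(x_k))+o(\mu_k)$. The second and third statements follow. ∎

## Appendix B: Proof of Proposition 2

**First statement.** We nest the classical two-point construction [20], so that a single problem is hard infinitely often. Let $\gamma=1-1/p$. Choose increasing integers $k_j$ with $12^{-j}k_j^{-\gamma}\ge j\,r_{k_j}$, and put $\pi_j=2^{-j}/k_j$.

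Let $I_0=[0,1]$. Let $I_j$ be the left or right closed third of $I_{j-1}$, chosen by independent fair coins. Define

$$
f(x)=\sum_{j\ge1}2^{-j}\pi_j^\gamma\operatorname{dist}(x,I_j),\qquad y_k=\sum_{j\ge1}2^{-j}\pi_j^{\gamma-1}\,\chi_{jk}\,\sigma_j(x_k).
$$

Here the $\chi_{jk}$ are independent Bernoulli variables with mean $\pi_j$. The function $\sigma_j$ equals $-1$ to the left of $I_j$, $0$ on it, and $1$ to its right. Then $f$ is convex and $f^\star=0$. The $j$th term of $y_k$ has conditional $L^p$ norm at most $2^{-j}$, so Assumptions 1 and 2 hold with $\rho=1$.

Let $x^{(j)}$ be the iterate at time $k_j$ when all terms of index at least $j$ are deleted from the observations. It differs from $x_{k_j}$ with probability at most $k_j\sum_{i\ge j}\pi_i\le2^{1-j}$. Almost surely, the two therefore agree for all large $j$.

The point $x^{(j)}$ does not depend on coin $j$ or on later coins, and the two candidates for $I_j$ are $3^{-j}$ apart. Condition on the $\chi$'s, the method's randomness and the earlier coins. The event $\operatorname{dist}(x^{(j)},I_j)\ge3^{-j}/2$ then has probability at least $1/2$. So almost surely, for infinitely many $j$,

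$$
f(x_{k_j})\ge\tfrac12\,6^{-j}\pi_j^\gamma\ge\tfrac12\,j\,r_{k_j}.
$$

By Fubini's theorem, this holds almost surely for some fixed sequence of coins.

**Second statement.** The argument is in the spirit of the impossibility results for testing a mean in [9]. We may assume that the method converges almost surely to the minimizer for every finitely supported law with nonzero mean, since otherwise we are done.

We construct finitely supported laws $P_j$ with means $b_j=(-2)^{-j}$, starting from the point mass $P_1$ at $b_1$. Given $P_j$, choose $k_j$, larger than all earlier choices, so that under $P_j$ the event

$$
E_j=\{(-1)^jx_{k_j}<-\tfrac12\}
$$

has probability at least $1-2^{-j}$. Put $\pi_j=2^{-j}/k_j$ and

$$
P_{j+1}=(1-\pi_j)P_j+\pi_j\delta_{v_j},
$$

where the point $v_j$ is chosen to make the mean equal to $b_{j+1}$.

We have $\pi_j|v_j|\le|b_j|+|b_{j+1}|$, so the first absolute moments of the $P_j$ are bounded. The laws converge in total variation, and their limit $P$ is therefore integrable.

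The laws of the first $k_j$ observations under $P$ and under $P_j$ differ in total variation by at most $k_j\sum_{i\ge j}\pi_i\le2^{1-j}$. So under $P$, the event $E_j$ fails with probability at most $3\cdot2^{-j}$. By the Borel–Cantelli lemma, $E_j$ almost surely holds for all large $j$. The iterates then alternate between values below $-1/2$ and above $1/2$ along the subsequence $k_j$, and they do not converge. ∎
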